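# LQ-Consistent Event-Triggered Control over a Contention-Based Network with Arbitrarily Correlated Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several LQG loops share a collision channel, and each attempts to transmit with a prescribed constant probability. When the noises of different loops are independent, an event-triggered scheduler is known to outperform purely stochastic transmission (PST). We ask whether such a guarantee can survive unknown dependence between the noises. For the known scheduler it does not: an arbitrarily weak correlation can destabilize a loop that PST stabilizes. We then construct a decentralized scheduler that uses plant data only to choose its backoff after an attempt. For any number of loops and any probabilities at which PST is mean square stable, its cost is the same under every joint law of the noises. Under a mild nondegeneracy condition, this cost is strictly below that of PST. A second version treats $m\to\infty$ loops with triggering probability and sampling period $1/m$. For nondegenerate plants its improvement does not vanish, uniformly over all joint laws. For scalar, marginally stable or unstable plants in this regime, it can be tuned so that its worst-case cost is below the cost of the known scheduler under independent noises.

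## I. Introduction

Control loops that share a wireless channel are usually close to one another, and so they often share disturbances too. Wind acts on neighbouring machines together, and the same road excites successive vehicles. This is of no concern to a scheduler that ignores the plant. It matters for event-triggered control, since a common disturbance makes several schedulers transmit at once, just when their packets are most valuable.

Balaghiinaloo, Antunes, Mamduhi and Hirche [1] proposed a combined event-triggered control (CETC) policy for a slotted collision channel. They proved it *LQ-consistent*: it has a lower quadratic cost than PST at the same triggering probabilities. Their loops have independent noises. We keep the model of each individual loop, let the joint law be arbitrary and unknown, and ask whether any scheduler remains consistent.

*Contributions:* We first show that CETC can lose both consistency and stability (Theorem 1). We then introduce *compensated backoff*. After a large disturbance, the scheduler retries sooner if its packet collided and waits longer if it was delivered. These two reactions cancel in the traffic offered to the other users, while only the first affects the loop's own cost.

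One version of this scheduler is exactly immune to dependence and, for nondegenerate plants, beats PST at every load at which PST is stable (Theorem 2). Acknowledgments are necessary for this (Proposition 1). A second version is asymptotically immune in large, fast-sampled networks with equal priorities (Theorem 3). There, for scalar plants that are not asymptotically stable, it can also outperform CETC in CETC's own model (Corollary 1).

*Related work:* The model, the notion of tunability and the benchmark are those of [1], which builds on the stochastic thresholds of [2], [3]. Contention can make event triggering worse than time triggering [4], and it correlates the estimation errors even of independent plants [5]. Error thresholds for large random access networks with independent sources are studied in [6], without the tunability constraint. The harm caused by simultaneous triggering of correlated sensors was observed numerically in [7]. Access schemes that exploit known correlations in user activity are designed in [8]. Our schedulers know nothing about the correlation, and we are not aware of an earlier consistency guarantee in that situation.

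Two classical ideas are used below. One is Bernstein's example of random variables that are pairwise but not jointly independent. The other is the martingale–Gronwall method for fluid limits [9].

*Organization:* Section II states the problem and Section III examines CETC. Section IV defines the new schedulers, Section V gives the main results, and Section VI evaluates the savings. Section VII concludes. All proofs are in the Appendix.

*Notation:* $\varrho(A)$ is the spectral radius, $x_+=\max(x,0)$, and $\bar q=\exp(-1)$. The loop index is dropped when one loop is discussed.

## II. Problem setting

### A. Loops and network

There are $m\ge2$ loops
$$x^i_{k+1}=A_ix^i_k+B_iu^i_k+w^i_k,\qquad y^i_k=C_ix^i_k+v^i_k,$$
with costs
$$J^i=\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathsf E[x_k^{i\top}Q_ix^i_k+u_k^{i\top}R_iu^i_k].$$
Each loop satisfies the assumptions of [1]. Its initial state and its two white noises are Gaussian and mutually independent, with noise covariances $W,V\succ0$. Further, $Q\succeq0$, $R\succ0$, $(A,B)$ is controllable, and $(A,C)$ and $(A,Q^{1/2})$ are observable. Write $\omega^i=(x_0^i,w^i,v^i)$ and $\omega=(\omega^1,\dots,\omega^m)$.

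In slot $k\ge1$, let $\delta^i_k$ indicate an attempt by loop $i$. The channel is free for this loop when $\rho^i_k=\prod_{j\ne i}(1-\delta^j_k)$ equals one, and $\sigma^i_k=\delta^i_k\rho^i_k$ indicates a success. A scheduler observes its own measurements, and it learns $\rho^i_k$ only when it attempts. It may use private random numbers, independent across loops and of $\omega$.

The sensor runs the steady-state Kalman filter $\hat x_k=A\hat x_{k-1}+Bu_{k-1}+\nu_k$, with error covariance $\Theta$. The innovations $\nu_k$ are i.i.d. $\mathsf N(0,\Phi)$, where $\Phi=A\Theta A^\top-\Theta+W$. Both $\nu_k$ and $x_k-\hat x_k$ are functions of $\omega^i$ alone.

We use the controller of [1] throughout. It applies $u_k=K\bar x_k$, where $K$ is the LQR gain. The estimate $\bar x_k$ equals $\hat x_k$ at time 0 and at successes, and equals $A\bar x_{k-1}+Bu_{k-1}$ otherwise. The error $e_k=\hat x_k-\bar x_k$ therefore obeys
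$$e_k=(1-\sigma_k)(Ae_{k-1}+\nu_k),\qquad e_0=0.\tag{1}$$
As $A+BK$ is Schur, the loop is mean square stable (MSS) whenever $\sup_k\mathsf E|e_k|^2<\infty$.

### B. Couplings and tunability

**Definition 1.** A *coupling* is any joint law of $(\omega^1,\dots,\omega^m)$ with the above marginals. The product law is the *nominal* coupling.

A coupling need not be Gaussian or stationary, and it may correlate different time instants.

Let $P$ solve the control Riccati equation, and put
$$Y=K^\top(B^\top PB+R)K,\qquad Y_{(j)}=(A^j)^\top YA^j,\qquad J_0=\operatorname{tr}(PW)+\operatorname{tr}(Y\Theta).$$
For an MSS loop with innovation-based schedulers, the usual completion of squares gives
$$J=J_0+\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathsf E[e_k^\top Ye_k].\tag{2}$$
This holds for the nominal coupling, and for identical loops driven by the same noise. We use it only in these two cases.

As in [1], a scheduler is *tunable* with probability $p^i$ if, in the nominal model, it attempts with conditional probability $p^i$ given any history of its own attempts and acknowledgments. Set $q^i=\prod_{j\ne i}(1-p^j)$ and $\eta^i=p^iq^i$.

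If all other schedulers are tunable, averaging over their noises shows that loop $i$ nominally sees a *reference channel*. On this channel the $\rho_k$ are i.i.d. Bernoulli$(q^i)$ and independent of the loop's noise and private randomness.

### C. Problem statement

**Assumption 1.** For every $i$, $0<p^i<1$ and $(1-\eta^i)\varrho(A_i)^2<1$.

This is the stability condition for PST, whose attempts are i.i.d. and independent of $\omega$. Under every coupling, PST with its optimal local controller has the cost [1]
$$J_{ps}=J_0+(1-\eta)\operatorname{tr}(M\Phi),\qquad M=\sum_{j\ge0}(1-\eta)^jY_{(j)}.\tag{3}$$

**Definition 2.** A family of tunable schedulers is *robustly LQ-consistent* for loop $i$ if $J^i<J^i_{ps}$ under every coupling. It is *immune* if, for every $i$, the law of $(\omega^i,\sigma^i)$ is the same under every coupling.

For an immune family, the law of each loop's entire trajectory is unaffected by the coupling. PST is immune. The problem is to find a family that is robustly consistent and, if possible, also immune.

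## III. The CETC policy under correlated disturbances

The CETC scheduler has two modes. It is in *threshold mode* initially and whenever its last attempt succeeded. Otherwise it is in *fallback mode*, where it uses PST.

For a scalar plant in threshold mode, the attempt probability is
$$1-\exp\!\big(-\lambda\bar e_k^2/(2\Psi_k)\big),\qquad \bar e_k=Ae_{k-1}+\nu_k,\quad \lambda=(1-p)^{-2}-1.$$
Here $\Psi_k=\Phi$ initially and after a success, and $\Psi_{k+1}=A^2(1-p)^2\Psi_k+\Phi$ after a silent slot.

Both examples below use $p^i=1/m$, the equal-priority optimum in [1].

**Theorem 1.** Let all loops be scalar and use CETC.

(a) Take two identical loops with $p^i=1/2$ and $\omega^1=\omega^2$. For all sufficiently small $A\ne0$, both have $J>J_{ps}$.

(b) Take three loops with $p^i=1/3$ and $A_2=A_3=0$. For all $k$, let $w^2_k$ and $w^3_{k+d}$ be jointly Gaussian with correlation coefficient $r$, everything else being independent. There is a delay $d$ with the following property. For every sufficiently small $r\neq0$, some $A_1$ satisfying Assumption 1 gives $J^1=\infty$. □

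In (b), the destabilized loop shares no noise with any other loop.

## IV. Proposed scheduling policy

Choose an integer $D\ge1$, put $\beta=(1-p)^D$, and choose $\kappa>0$ with
$$\kappa q(1-q)<\beta,\qquad \kappa\max(q,1-q)^2<1-\beta.\tag{4}$$
Define
$$c_j=(1-\eta)^{(j-D)_+}-(1-\eta)^j,\qquad G=\sum_{j\ge1}c_jY_{(j)}.$$
Thus $z^\top Gz$ is the additional cost of an undelivered error $z$ when PST is suspended for $D$ slots.

Suppose that an attempt at $k$ follows one at $k-t$. The disturbance accumulated between them, and its *score*, are
$$z_k=\sum_{j<t}A^j\nu_{k-j},\qquad s_k=\mathbf 1\{z_k^\top Gz_k>\zeta_t\}-q.\tag{5}$$
The threshold $\zeta_t$ is chosen so that $\mathsf Es_k=0$ for deterministic $k$ and $t$. If the quadratic form vanishes almost surely, we set $s_k=0$. For deterministic $k$ and $t$, let
$$\gamma_t=\mathsf E[s_kz_k^\top Gz_k].$$
This number is positive unless the form vanishes almost surely.

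**Definition 3** (*Compensated backoff*). Certain attempts are declared *active*, by one of the two rules below. Initially, and after an inactive attempt, the scheduler uses PST until its next attempt. After an active attempt at $k$, it computes
$$\beta_k=\beta+\kappa s_k(\rho_k-q).\tag{6}$$
It then draws the gap $g$ to its next attempt from the geometric law $p(1-p)^{g-1}$. With probability $\beta_k$ this law is conditioned on $g>D$, and otherwise on $g\le D$.

- *Guarded rule.* Here $D=1$, and an attempt at $k\ge2$ is active if $\sigma_{k-1}=1$.
- *Framed rule.* Time is divided into common frames of $N$ slots. An attempt at $k$ is active if the previous attempt, slot $k$ and slot $k+D$ all lie in one frame. □

Condition (4) ensures $0<\beta_k<1$. Averaging (6) over the score gives $\beta$, which makes the scheduler tunable. Averaging it over the acknowledgment also gives $\beta$, which hides the disturbance from the other users. The cost, however, involves the score, the acknowledgment and the gap jointly.

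**Lemma 1.** Under Assumption 1, both versions are tunable. Under the nominal coupling each loop is MSS, with cost
$$J_{nom}=J_{ps}-\frac{\kappa q(1-q)}{1-\beta}\sum_{t\ge1}f_t\gamma_t.\tag{7}$$
For the guarded rule, $f_1=\eta p$ and $f_t=0$ for $t>1$. For the framed rule, $f_t=p^2(1-p)^{t-1}(N-D-t)_+/N$. □

## V. Main results

### A. Exact immunity

**Theorem 2.** Suppose that Assumption 1 holds and every loop uses guarded compensated backoff. Then the family is immune. Under every coupling:

(i) Each attempt sequence $\delta^i$ is i.i.d. Bernoulli$(p^i)$ and independent of $\omega$.

(ii) Each loop is MSS, with $J=J_{ps}-\kappa\eta q(1-q)\gamma_1$.

In particular, the family is robustly LQ-consistent for every loop such that $YA^j\Phi\ne0$ for some $j\ge1$. □

For invertible $A$, the Cayley–Hamilton theorem shows that the last condition is equivalent to $J_{ps}>J_0$. It then says only that communication matters to the loop. By (i), the improvement is obtained even though a loop's attempt times, taken alone, carry no information about any plant.

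**Proposition 1.** Consider an immune family of tunable schedulers in which each $\delta^i$ is a function of $\omega^i$ and private randomness only. Then every loop has $J=J_{ps}$. □

### B. Large networks

The guarded rule acts rarely when $m$ is large. The framed rule lets many loops act at once, and its immunity is asymptotic.

**Assumption 2.** All $p^i=1/m$, and $m\to\infty$. The loop of interest has $A=\exp(F/m)$, where $F$ is fixed and its eigenvalues have real parts below $\bar q/2$. For this loop, $Y\to\bar Y$, $m\Phi\to\bar\Phi$, and $J_0$ stays bounded.

This is the scaling of a continuous-time LQG problem sampled with period $1/m$. The other plants need only satisfy Assumption 1.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold. Fix an integer $T\ge2$ and $0<\kappa<1/(1-\bar q)$. Let every loop use framed compensated backoff with $D=m-1$ and $N=Tm$.

For all large $m$, the loop of interest is MSS under every coupling, and it attempts in each slot with probability $(1+O(m^{-1/2}))/m$. Moreover,
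$$\sup_{\text{couplings}}\big|J_{ps}-J-\Gamma\big|\longrightarrow0,$$
where $\Gamma$ is given in (14). If $\bar Y\exp(F\tau)\bar\Phi$ is not identically zero, then $\Gamma>0$, and the family is robustly LQ-consistent for this loop for all large $m$. □

To compare with CETC, let $S=(J_{ps}-J)/(J_{ps}-J_0)$ be the fraction of the network-induced cost that a scheduler saves. Let $\varphi$ be the standard normal density, and define $\zeta$ by $\Pr(|\mathsf N(0,1)|>\zeta)=\bar q$.

**Corollary 1.** In Theorem 3, let the plant be scalar, with $\theta=2F\in[0,\bar q)$ and $\bar Y\bar\Phi>0$. The nominal saving of CETC tends to
$$S_{cetc}=\frac{2\bar q^2}{3-\theta}.$$
As $T\to\infty$ and $\kappa\uparrow1/(1-\bar q)$, the limiting saving of framed compensated backoff tends to
$$S_{cb}=\bar q^2\,\frac{2\zeta\varphi(\zeta)}{1-\bar q}\,\frac{\exp(\theta)-1}{\theta(1-\theta)}>S_{cetc},$$
where the last fraction is read as 1 at $\theta=0$. Hence, for suitable $T$ and $\kappa$ and all large $m$, its cost under the worst coupling is below the cost of CETC under the nominal coupling. □

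## VI. Numerical example

The following values are evaluations of Corollary 1.

| $\theta$ | 0 | 0.1 | 0.2 | 0.3 |
|---|---|---|---|---|
| $S_{cetc}$, independent noises | 9.0% | 9.3% | 9.7% | 10.0% |
| $S_{cb}$, every coupling | 10.3% | 12.0% | 14.2% | 17.1% |

In a small network, the exactly immune scheduler gives up much of the nominal saving. For two integrators with $p^i=1/2$, the guarded rule saves up to 1.8% under every coupling. By (15) below, CETC saves 14.3% when the noises are independent.

## VII. Conclusion

The consistency of CETC depends on the independence of the disturbances, but consistency itself does not require it. A scheduler can offset faster retries after collisions by longer waits after successes, and so improve its own loop at no expense to the others.

Theorem 3 is asymptotic, and its proof gives no practical bound on the required network size. Neither scheduler is claimed to be optimal. We also do not know whether exact immunity is compatible with a saving that stays positive as $m\to\infty$.

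## Appendix

### A. Proof of Theorem 1

(a) Rescale so that $\Phi=1$. Then $\lambda=3$ and $1\le\Psi_k\le(1-A^2)^{-1}$. By (1), $|e_k|\le\sum_j|A|^j|\nu_{k-j}|$, so all moments of $e_k$ are bounded uniformly in $k$ and small $A$. In threshold mode, the attempt probability thus differs by $O(|A|)$ in $L^2$ from
$$\psi(\nu_k)=1-\exp(-3\nu_k^2/2).$$
Gaussian integration gives
$$b:=\mathsf E[\psi(1-\psi)]=\tfrac12-7^{-1/2}\in(0,\tfrac14),\qquad \mathsf E[\nu^2\psi(1-\psi)]=\tfrac18-7^{-3/2}<\tfrac18.$$

Let $E_k$ be the event that both loops are in threshold mode at $k$. It is independent of $\nu_k$. Outside $E_k$, some loop tosses a fair coin, so a success occurs with probability $1/2$ whatever the value of $\nu_k$. Therefore
$$\mathsf E[(\sigma^1_k+\sigma^2_k)\nu_k^2]\le\tfrac12-\tfrac14\Pr(E_k)+O(|A|).$$

Given the past, a specified loop succeeds with probability $b$ or $1/4$, up to an error of $O(|A|)$ in $L^1$. Since $\sigma^1_{k-2}=\sigma^2_{k-1}=1$ implies $E_k$, we have $\Pr(E_k)\ge b^2-O(|A|)$ for $k\ge3$.

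By symmetry and (1), each loop has $\mathsf Ee_k^2\ge\frac34+\frac{b^2}8-O(|A|)$. Under PST the value is $\frac34+O(A^2)$. As $Y>0$ for $A\ne0$, the claim follows from (2).

(b) For $i=2,3$, let $X^i_k$ be the decision that threshold mode would make at $k$. Since $A_i=0$, it depends only on $\nu^i_k$ and a private random number. The pairs $(\nu^2_k,\nu^3_{k+d})$ are independent, with a correlation $r'$ proportional to $r$. Gaussian integration gives
$$\operatorname{Cov}(X^2_k,X^3_{k+d})=\big((1+\lambda)^2-\lambda^2r'^2\big)^{-1/2}-(1+\lambda)^{-1}=:\epsilon\,p(1-p).$$
Here $\epsilon>0$, and $\epsilon\to0$ as $r\to0$.

Let $I^i_k$ indicate threshold mode, and put $\xi_k=I^2_k(\delta^2_k-p)$. While loop 1 is in fallback mode, the three attempts at $k$ are conditionally independent given the earlier attempts. Their probabilities are $p$, $p$ and $p+\epsilon I^3_k\xi_{k-d}$. Consequently
$$(I^2_k,I^3_k,\xi_{k-d},\dots,\xi_{k-1}),$$
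killed at a success of loop 1, is a finite Markov chain.

From any state, $d+1$ triple collisions lead to the zero state. Restrict the chain to the states reachable from zero. For small $\epsilon$, its substochastic matrix $\Pi_\epsilon$ is irreducible, affine in $\epsilon$, and has row sums
$$1-\eta+\epsilon p(1-p)I^3_k\xi_{k-d}.$$
Its Perron root therefore satisfies
$$\mu(0)=1-\eta,\qquad \mu'(0)=p(1-p)\mathsf E_*[I^3_k\xi_{k-d}],$$
where $\mathsf E_*$ refers to the stationary chain $\Pi_0/(1-\eta)$. That chain is driven by i.i.d. PST slots conditioned on $\sigma^1=0$.

The mode $I^3_k$ is determined by the last attempt of loop 3. With probability tending to one as $d\to\infty$, this attempt is later than slot $k-d$. Hence
$$\mathsf E_*[I^3_k\xi_{k-d}]\longrightarrow\mathsf E_*[I^3]\,\mathsf E_*[I^2]\Big(\frac p{1-\eta}-p\Big)>0.$$
Fix $d$ with $\mu'(0)>0$. For small $r\ne0$, we can then choose $1/\mu(\epsilon)<A_1^2<1/(1-\eta)$.

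Consider the event that the first $d+1$ slots are triple collisions and loop 1 has no success in the next $n$ slots. Its probability is at least $c\mu(\epsilon)^n$ for some $c>0$. It is independent of $w^1_{d+1}$, and on it controller 1 receives no packet. Thus
$$\mathsf E(x^1_{d+1+n})^2\ge c\,\mu(\epsilon)^nA_1^{2(n-1)}W_1.$$
The right side grows exponentially, so $J^1=\infty$. ∎

### B. Proof of Lemma 1

Let $\mathsf E_0$ denote expectation when all loops use PST. Let $a_k$ indicate an active attempt, and set
$$\chi_k=\frac{\mathbf 1\{\delta_{k+1}=\dots=\delta_{k+D}=0\}-\beta}{\beta(1-\beta)},\qquad \chi_{k,n}=\mathsf E_0[\chi_k\mid\delta_1,\dots,\delta_n].$$
The gap after an active attempt has density $1+\kappa s_k(\rho_k-q)\chi_k$ with respect to the geometric law. Given $\omega$, the attempts of all loops up to time $n$ therefore have density $\prod_i\Lambda^i_n$ with respect to PST, where
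$$\Lambda_n=\prod_{k\le n}\big(1+\kappa a_ks_k(\rho_k-q)\chi_{k,n}\big).\tag{8}$$

Fix the attempts. The scores of a loop are then centred functions of disjoint blocks of its innovations. So $\Lambda^i_n$ averages to one over $\omega^i$, which proves tunability. It follows that, nominally, $\mathsf E[e_n^\top Ye_n]=\mathsf E_0[\Lambda_ne_n^\top Ye_n]$.

With the attempts still fixed, $e_n$ is the sum of $A^{n-k}z_k$ over the attempts $k$ with $\sigma_k=\dots=\sigma_n=0$, plus the contribution of innovations after the last attempt. (For the first attempt, accumulate $z_k$ from slot 1.) These terms are independent and symmetric. Each factor of (8) is an even function of one $z_k$ and has mean one. All cross terms therefore vanish, and each square interacts only with its own factor.

Under PST, $(a_k,s_k,z_k)$, $\rho_k$ and the later slots are independent. Also,
$$\mathsf E_0[(\rho_k-q)(1-\rho_k)]=-q(1-q),\qquad \mathsf E_0\big[\chi_{k,n}\mathbf 1\{\sigma_{k+1}=\dots=\sigma_n=0\}\big]=\frac{c_{n-k}}{1-\beta}.$$
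We obtain
$$\mathsf E[e_n^\top Ye_n]=\mathsf E_0[e_n^\top Ye_n]-\frac{\kappa q(1-q)}{1-\beta}\sum_{k\le n}c_{n-k}\,\mathsf E_0[a_ks_kz_k^\top Y_{(n-k)}z_k].\tag{9}$$

The gap preceding an active attempt is bounded under both rules, and $\sum_jc_j\|A^j\|^2<\infty$ by Assumption 1. Identity (9) also holds with the identity matrix in place of $Y$ and the scores unchanged, which proves MSS.

Finally, $f_t$ is the long-run frequency, under PST, of active attempts preceded by a gap $t$. Averaging (9) over $n$ and using (2) gives (7). ∎

### C. Proof of Theorem 2

Under the guarded rule, the score of an active attempt is a function of $\nu^i_k$ alone. Fix $\omega$, so that all these scores are constants. By (8), the density of the attempts up to time $n$ is $\prod_i\prod_{2\le k<n}(1+Z^i_k)$, where
$$Z^i_k=\kappa_is^i_k\cdot\sigma^i_{k-1}\cdot\phi^i_k\cdot\frac{p^i-\delta^i_{k+1}}{p^i(1-p^i)},\qquad \phi^i_k=\delta^i_k(\rho^i_k-q^i).$$
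Under PST the slots are independent, and
$$\mathsf E_0[\phi^i_k\mid\delta^i_k]=0,\qquad \mathsf E_0[\phi^i_k\mid\sigma^j_k]=0\quad(j\ne i).\tag{10}$$
The second identity holds because $\phi^i_k$ is centred and $\phi^i_k\sigma^j_k=0$. Expand the density into monomials in the $Z^i_k$.

*Claim.* A monomial that contains $Z^i_k$ but not $Z^i_{k+1}$ equals $\phi^i_k$ times a function of the slots other than $k$.

Indeed, the other factors that can involve slot $k$ have the form $Z^l_{k-1}$, $Z^l_k$ or $Z^l_{k+1}$. They contain $\delta^l_{k-1}$, $\sigma^l_{k-1}$ and $\sigma^l_k$, respectively. For $l\ne i$, each of these vanishes when multiplied by $\sigma^i_{k-1}\delta^i_k$, and the monomial is then zero. Only $Z^i_{k-1}$ remains. It depends on slot $k$ through $\delta^i_k$, which may be replaced by 1 in the presence of $\phi^i_k$. This proves the claim.

*Immunity.* Fix $j$ and a function $f$ of $(\sigma^j_1,\dots,\sigma^j_n)$. If a monomial contains factors $Z^i_k$ with $i\ne j$, choose one with $k$ maximal. By the claim and (10), averaging over slot $k$ shows that the monomial is orthogonal to $f$. Hence
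$$\mathsf E[f\mid\omega]=\mathsf E_0[f\Lambda^j_n\mid\omega].$$
The right side is a function of $\omega^j$ alone. The law of $(\omega^j,\sigma^j)$ is therefore the same under every coupling.

*Part (i).* Let $f$ now be a function of $(\delta^j_1,\dots,\delta^j_n)$. In a nonconstant monomial that is not identically zero, take the factor $Z^i_k$ with $k$ maximal; it is unique. If $i\ne j$, slot $k+1$ enters only through $p^i-\delta^i_{k+1}$, which is centred and independent of $\delta^j_{k+1}$. If $i=j$, apply the claim and the first identity of (10). In both cases the monomial is orthogonal to $f$. Thus $\mathsf E[f\mid\omega]=\mathsf E_0f$.

*Part (ii).* This follows from immunity and Lemma 1. Since $c_j>0$ for all $j\ge1$, we have $\gamma_1>0$ exactly when $\operatorname{tr}(G\Phi)>0$, that is, when $YA^j\Phi\ne0$ for some $j\ge1$. ∎

### D. Proof of Proposition 1

Fix $i\ne j$ and a finite set $I$ of slots. Let
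$$f=\Pr(\delta^j=1\text{ on }I\mid\omega^j),\qquad g_l=\Pr(\delta^l=0\text{ on }I\mid\omega^l).$$
The schedulers are independent given $\omega$, so $\Pr(\sigma^j=1\text{ on }I\mid\omega)=f\prod_{l\ne j}g_l$. By tunability, $f$ and all $g_l$ have positive means.

Suppose that $g_i$ is not almost surely constant. The noise laws have no atoms, so there are events $E\subset\{f>0\}$ and $E'\subset\{g_i>\mathsf Eg_i\}$ of equal positive probability. Couple the noises so that $\omega^j\in E$ exactly when $\omega^i\in E'$, and leave the other loops independent. Then $\Pr(\omega^j\in E,\ \sigma^j=1\text{ on }I)$ exceeds its nominal value, which contradicts immunity.

Thus $g_i$ is constant for every $I$. By inclusion–exclusion, $\delta^i$ is independent of $\omega^i$. Given $\omega$, the attempts consequently have the PST law. ∎

### E. Proof of Theorem 3

Here $\beta=q\in(\bar q,1/2]$, so (4) holds. The constants $c$ below do not depend on $m$, the time, $\omega$ or the coupling.

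**Step 1: three properties of the scheduler.** Fix $\omega$ and a frame, and number its slots $1,\dots,N$. The *outcome* of a slot for loop $j$ is silence, success or collision. Let $h^j_t$ be its attempt probability given its earlier outcomes. We may realize the network by $\delta^j_t=\mathbf 1\{U^j_t<h^j_t\}$, with independent uniform variables $U^j_t$.

(P1) *The probability $h^j_t$ depends only on loop $j$'s innovations and outcomes in the current frame.* It differs from $p$ only in the $D$ slots after an active attempt, and the framed rule keeps those slots and the score within one frame.

(P2) *There is a constant $H$ with $h^j_t\le H/m$.* In those $D$ slots, $h^j_t\le p/((1-\beta)\beta_k)$, and $\beta_k\ge\bar q(1-\kappa(1-\bar q))>0$.

(P3) *On the reference channel, $\mathsf E[h^j_t\mid\omega]=1/m$.* Activity and score are determined before $\rho_k$ is revealed, and the gap law is affine in $\beta_k$. Averaging over $\rho_k$ shows that the gaps are i.i.d. geometric given $\omega$.

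**Step 2: the load concentrates for every $\omega$.** Put $L_t=\sum_jh^j_t$ and $q^j_t=\prod_{l\ne j}(1-h^l_t)$. By (P2),
$$|q^j_t-q|\le|L_t-1|+c/m.\tag{11}$$

For $s<t$, let $h^j_{t|s}$ be the reference-channel expectation of $h^j_t$ given the first $s$ outcomes, evaluated at the outcomes in the actual network. Then
$$h^j_{t|0}=1/m,\qquad h^j_{t|t-1}=h^j_t,\qquad 0\le h^j_{t|s}\le H/m.$$
Given the past, let $v_0,v_1,v_2$ be the values of $h^j_{t|s}$ after silence, success and collision in slot $s$. Then
$$h^j_{t|s-1}=(1-h^j_s)v_0+h^j_s\big(qv_1+(1-q)v_2\big).$$
In the actual network, $q^j_s$ takes the place of $q$. The increment $\Delta^j_s=h^j_{t|s}-h^j_{t|s-1}$ therefore satisfies
$$\big|\mathsf E[\Delta^j_s\mid\text{past}]\big|\le\frac{H^2}{m^2}|q^j_s-q|,\qquad |\Delta^j_s|\le\frac Hm\Big(\delta^j_s+\frac Hm\Big).$$

Given the past, $\sum_j\delta^j_s$ is a sum of independent Bernoulli variables with total mean at most $H$. Hence $\mathsf E(\sum_j\Delta^j_s)^2\le c/m^2$. Now $L_t-1=\sum_{s<t}\sum_j\Delta^j_s$. Split this sum into its predictable part and a martingale, whose variance is at most $cN/m^2$. With (11), this gives
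$$\mathsf E|L_t-1|\le\frac c{\sqrt m}+\frac{H^2}m\sum_{s<t}\mathsf E|L_s-1|.$$
Since $t\le Tm$, Gronwall's inequality yields
$$\mathsf E\big[|L_t-1|\,\big|\,\omega\big]\le c/\sqrt m.\tag{12}$$

**Step 3: a nominal copy of the loop.** Let $i$ be the loop of interest. Given the past, $\rho^i_t$ is Bernoulli$(q^i_t)$ and independent of $U^i_t$. Using extra randomness, construct $\rho'_t$ that is conditionally Bernoulli$(q)$ and differs from $\rho^i_t$ with probability $|q^i_t-q|$, the pair being independent of $U^i_t$.

Run a copy of the loop with $\omega^i$, $U^i$ and $\rho'$, and mark its variables by primes. The copy sees the reference channel, so its cost is $J_{nom}$.

Within a frame, the two loops have the same outcomes until an attempt meets $\rho'_t\ne\rho^i_t$. By (P2), (11) and (12), such a *mismatch* has conditional probability at most $\epsilon:=c/\sqrt m$ per frame, given $\omega$. In particular $|\mathsf Eh^i_t-1/m|\le H\epsilon/m$, which is the statement on attempt probabilities. By (P1), different frames are independent given $\omega$.

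**Step 4: comparison of the errors.** Let $\pi_l$ be the probability, given $\omega$, that the copy has no success in frame $l$. It depends only on loop $i$'s innovations in that frame. Under every coupling, the $\pi_l$ are therefore independent, with mean $(1-\eta)^N\le\exp(-\bar qT)$. The corresponding probability for the actual loop is at most $\pi_l+\epsilon$.

Fix a time $k$. For each of the two loops, count the consecutive frames without success that immediately precede the frame of $k$. Let $n_*$ be the larger count. Multiplying over frames and then averaging over $\omega$ gives
$$\Pr(n_*\ge n)\le2(\exp(-\bar qT)+\epsilon)^n.$$
On $\{n_*=n\}$, we have $e_k=e'_k$ unless one of the last $n+2$ frames contains a mismatch. On the same event, both errors are bounded in norm by
$$\Xi_n=\max_{j\le\min(k,(n+2)N)}\Big|\sum_{l<j}A^l\nu_{k-l}\Big|.$$

By Assumption 2, there is $\vartheta\in(0,\bar q)$ with $\|\exp(F\tau)\|^2\le c\exp(\vartheta\tau)$. Choose $\alpha\in(\vartheta/\bar q,1)$. Doob's inequality, Gaussianity and $\operatorname{tr}\Phi=O(1/m)$ give
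$$\|\Xi_n^2\|_{L^{1/(1-\alpha)}}\le c\exp(\vartheta Tn).$$
By Hölder's inequality,
$$\mathsf E|e_k-e'_k|^2\le c\sum_{n\ge0}\exp(\vartheta Tn)\min\big\{(n+2)\epsilon,\ 2(\exp(-\bar qT)+\epsilon)^n\big\}^{\alpha}.\tag{13}$$
Because $\vartheta<\alpha\bar q$, the series is finite for small $\epsilon$ and tends to zero by dominated convergence. The bound is uniform in $k$ and in the coupling. In particular, the loop is MSS for large $m$.

**Step 5: comparison of the costs.** Let $\Delta$ denote the difference between the loop and its copy. Their Kalman errors coincide, so
$$\Delta x_0=0,\qquad \Delta x_{k+1}=A\Delta x_k+B\Delta u_k,\qquad \Delta u_k=K\Delta x_k-K\Delta e_k.$$
Completing squares along each path gives
$$\sum_{k<n}\big(\Delta x_k^\top Q\Delta x_k+\Delta u_k^\top R\Delta u_k\big)+\Delta x_n^\top P\Delta x_n=\sum_{k<n}\Delta e_k^\top Y\Delta e_k.$$
By Minkowski's inequality,
$$\big|\sqrt J-\sqrt{J_{nom}}\big|^2\le\|Y\|\sup_k\mathsf E|\Delta e_k|^2.$$
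By (3) and Assumption 2, $J_{nom}\le J_{ps}$ is bounded in $m$. So (13) gives $J-J_{nom}\to0$ uniformly over couplings.

**Step 6: the limit of (7).** As $m\to\infty$,
$$\frac Gm\to\bar G=\int_0^\infty\big[\exp(-\bar q(\tau-1)_+)-\exp(-\bar q\tau)\big]\exp(F^\top\tau)\bar Y\exp(F\tau)\,d\tau.$$
When $t/m\to\tau$, the covariance of $z_k$ tends to
$$\Sigma(\tau)=\int_0^\tau\exp(Fs)\bar\Phi\exp(F^\top s)\,ds.$$
The number $\gamma_t$ is the largest covariance of $z_k^\top Gz_k$ with a $[0,1]$-valued variable of mean $q$. It is thus continuous in $q$, $G$ and the covariance of $z_k$. Hence $\gamma_t/m\to\bar\gamma(\tau)$, the same quantity formed with $\bar q$, $\bar G$ and $\Sigma(\tau)$. Also, $\gamma_t/m$ is bounded for $t\le N$. The sum in (7) is a Riemann sum, and
$$J_{ps}-J_{nom}\longrightarrow\Gamma=\kappa\bar q\int_0^{T-1}\exp(-\tau)\Big(1-\frac{1+\tau}T\Big)\bar\gamma(\tau)\,d\tau.\tag{14}$$

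If $\bar Y\exp(F\tau)\bar\Phi$ is not identically zero, analyticity gives $\operatorname{tr}(\bar G\Sigma(\tau))>0$ for all $\tau>0$. Then $\bar\gamma(\tau)>0$, and so $\Gamma>0$. ∎

### F. Proof of Corollary 1

For a scalar plant,
$$J_{ps}-J_0\to\frac{\bar Y\bar\Phi}{\bar q-\theta},\qquad \bar G=\frac{\bar Y\bar q\,(\exp(\theta)-1)}{\theta(\bar q-\theta)},\qquad \bar\gamma(\tau)=2\zeta\varphi(\zeta)\,\bar G\,\Sigma(\tau).$$
Moreover, $\int_0^\infty\exp(-\tau)\Sigma(\tau)\,d\tau=\bar\Phi/(1-\theta)$. Substitution in (14) gives $S_{cb}$.

Now consider CETC on the reference channel. In threshold mode, $\bar e_k$ is $\mathsf N(0,\Psi_k)$ given the outcome history, and silence multiplies its variance by $(1-p)^2$ [1, Lemma 2]. Let $I_k$ indicate threshold mode, and put $\bar\Psi_k=\mathsf E[I_k\bar e_k^2]$. Then $\mathsf EI_k\to q$, and
$$\bar\Psi_{k+1}=A^2(1-p)^3\bar\Psi_k+\Phi\,\mathsf EI_{k+1},$$
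$$\mathsf Ee_k^2=(1-\eta)\big(A^2\mathsf Ee_{k-1}^2+\Phi\big)-qp(1-p)(2-p)\bar\Psi_k.$$
Both recursions are stable. Their fixed points and (2) give
$$S=\frac{q^2p(1-p)(2-p)}{(1-\eta)\big(1-A^2(1-p)^3\big)}\longrightarrow\frac{2\bar q^2}{3-\theta}.\tag{15}$$

Finally, $0.9<\zeta<1$, and $x\varphi(x)$ increases on $(0,1)$. Hence $2\zeta\varphi(\zeta)/(1-\bar q)>3/4$. For $0\le\theta<\bar q$, it follows that
$$\frac{S_{cb}}{\bar q^2}>\frac3{4(1-\theta)}>\frac2{3-\theta}.$$
The last assertion follows from Theorem 3. ∎
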